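\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\P{\mathrm{P}}
\def\E{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{Equilibrium selection by small timing errors at a single machine with earliness and tardiness penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the game in which $n\geq 3$ customers time the arrivals of unit-length jobs to a first-come first-served machine, with a common due date, linear earliness and tardiness penalties, and no waiting costs. Glazer, Hassin and Ravner found a continuum of equilibria, in each of which all jobs arrive at exactly the same instant. We ask what remains of this continuum when every job misses its target by a small independent error. If the errors have a common log-concave density, other than a reflected exponential, then for every sufficiently small error scale the game has exactly one Nash equilibrium, mixed and asymmetric profiles included. It is pure and symmetric, and as the errors vanish it converges to a time given by a critical fractile formula. The limit depends on the shape of the density: log-concave densities select every point of the continuum and no other point. In this limit the price of anarchy, maximized over the penalty rates, lies between $1+2/n$ and $2$. Uniform errors attain the lower bound and exponential delays attain the upper bound. Small reflected exponential errors, and small Pareto delays with a finite mean, leave no pure symmetric equilibrium.
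\end{abstract}

\section{Introduction}\label{sec:intro}

This paper examines the role of exact timing in the decentralized scheduling model of Glazer, Hassin and Ravner \cite{GHR}. There, each of $n$ customers chooses when to send a job to a single machine, and pays for the deviation of its start time from a common due date. Jobs are served first-come first-served (FCFS), and a lottery orders simultaneous arrivals. In equilibrium all jobs arrive together, because a random place in the batch is at least as good as the first or the last place. For $n\geq3$ the common arrival time can be anywhere in an interval $[\underline t,\overline t]$.

This conclusion rests on exact ties. A customer who moves by an arbitrarily small amount becomes first or last for certain, and this jump sustains a whole interval of equilibria. Suppose instead that a job reaches the machine at its target time plus a small random error. There are then no ties, and a customer can tilt his chances slightly towards earlier or later places. Do customers still aim at a common time, and if so, at which one?

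We answer the question for $n\geq 3$ and independent errors with a common log-concave density $f$, such as a uniform, normal, logistic, Laplace or exponential density. As the error scale tends to zero, all equilibria converge to a single time $t_f$, for which we give a formula. For a small positive scale there is exactly one Nash equilibrium, and it is pure and symmetric. The last statement has one exception, the reflected exponential density, for which it is false. The shape of the errors matters even after their size has vanished: as $f$ varies, $t_f$ ranges over precisely the interval $[\underline t,\overline t]$.

The selection has consequences for welfare. The worst point of $[\underline t,\overline t]$ can cost almost twice the social optimum. In the limit of vanishing errors the worst-case ratio is still $2$ for exponential delays. It is at most $\frac32+\frac1{2^n-2}$ for symmetric log-concave errors, and it equals $1+\frac2n$ for uniform errors. No log-concave density gives a better guarantee than the uniform. Thus an operator with many precise customers can remove most of the worst-case loss by holding each job for a short, uniformly distributed time before it joins the queue.

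Section \ref{sec:lit} discusses earlier work and Section \ref{sec:model} presents the model. Section \ref{sec:social} describes the centralized benchmark. The main results are in Section \ref{sec:equilibrium}, and Section \ref{sec:sensitivity} examines the assumptions.

\section{Literature}\label{sec:lit}

The study of strategic arrival times to a stochastic queue began with \cite{GH1983} and is surveyed in \cite{HR2021}. With waiting costs, and possibly tardiness or earliness costs as well \cite{JS2013,SK2017}, equilibrium arrival times are typically randomized. The clustering equilibria of \cite{GHR} are an exception. That paper determines when one of them is socially optimal, and it varies the job sizes, the population size, the due dates and the costs. Arrival times are exact in all of these variants. We use only its description of the interval $[\underline t,\overline t]$. Its lemmas excluding other equilibria cannot be applied here, since a limit of equilibria with errors might break ties unevenly.

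The closest model with timing errors that we know of is that of Ghazanfari, van Leeuwen, Ravner and N\'u\~nez Queija \cite{GLRN}. They distort the planned arrival times in Vickrey's fluid bottleneck model, which has waiting costs. They show that in general an equilibrium can be neither pure nor mixed with a continuous density. In our setting small errors lead to a positive result.

Work in economics explains clustering by payoffs that are hump-shaped in the order of action. Park and Smith \cite{PS2008} treat finitely many players, and Anderson, Smith and Park \cite{ASP2017} treat a continuum. The latter also refine their equilibria by a requirement of safety against small timing mistakes, so the idea of testing a cluster against imprecise timing is not new. Nor is the idea of selecting from a continuum of equilibria by a small perturbation. It goes back to Nash \cite{N1953}, and errors in actions were used in this way for bargaining in \cite{C1991} and for coordination games in \cite{CG1998}.

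Within a cluster our game resembles a rank-order tournament \cite{LR1981} in which effort is free and the best prize goes to an intermediate rank. The weights in our formula for $t_f$ are, up to normalization, the marginal rank probabilities of that literature. Their dependence on the noise, and in particular on its failure rate, is studied by Drugov and Ryvkin \cite{DR2020}. The symmetric first-order condition is therefore of a familiar kind. Most of our work goes into excluding all other equilibria of the queueing game. For this we use an inequality of Hoeffding \cite{H1956} and the sign-change argument associated with the strong unimodality of log-concave densities \cite{I1956}.

\section{Model}\label{sec:model}

There are $n\geq3$ customers, each with one job of unit length. The machine is always available and serves in FCFS order. A job that starts service at time $s$ costs its owner
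\[
c(s)=\gamma(-s)^++\beta s^+ ,\qquad \beta,\gamma>0 .
\]
The cost of starting one place later is $\Delta(s)=c(s+1)-c(s)$. The function $\Delta$ is bounded, Lipschitz and nondecreasing. It is negative for $s\leq-1$, positive for $s\geq0$, and strictly increasing on $[-1,0]$.

The customers independently choose \emph{targets} $X_1,\ldots,X_n$, which may be random. Job $i$ arrives at
\[
T_i=X_i+\eps Z_i ,\qquad 0<\eps\leq 1 .
\]
The errors $Z_i$ are independent of each other and of the targets. They are distributed as a variable $Z$ with density $f$ and cdf $F$.

Except in Section \ref{sec:heavy}, we assume that $f$ is log-concave. Such a density is bounded and unimodal and has a finite mean. We write $I$ for the interior of its support, and define
\[
h(u)=f(F^{-1}(u)),\qquad 0<u<1 .
\]
The derivative of $h$ is $f'/f$ evaluated at $F^{-1}(u)$, so $h$ is positive and concave. We call $f$ \emph{exponential} if, up to location and scale, $f(y)=e^{-y}$ on $y>0$. We call it \emph{reflected exponential} if $-Z$ is exponential. These are the cases $h\propto 1-u$ and $h\propto u$.

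Let $V_i(z)$ be the start time of job $i$ if it arrives at $z$ and queues behind the other jobs that arrived strictly before $z$. Let $V_{ij}(z)$ be the same quantity with job $j$ removed. The expected costs of arriving at $z$ and of targeting $t$ are
\[
g_i(z)=\E\, c(V_i(z)),\qquad U_i(t)=\E\, g_i(t+\eps Z) .
\]
Between arrivals, $c(V_i(z))$ changes only while the machine is idle. When $z$ passes $T_j$, it jumps by $\Delta(V_{ij}(T_j))$. Hence $g_i$ is Lipschitz and, with $f_j$ the density of $T_j$, almost everywhere
\begin{equation}\label{eq:gprime}
g_i'(z)=c'(z)\,\P(V_i(z)=z)+\sum_{j\neq i}f_j(z)\,\E\,\Delta(V_{ij}(z)) .
\end{equation}
So $U_i$ is continuously differentiable, with $U_i'(t)=\E\, g_i'(t+\eps Z)$.

A profile is a Nash equilibrium if, for each $i$, every point in the support of $X_i$ minimizes $U_i$. Since $z\leq V_i(z)\leq z+n-1$, all targets outside some bounded interval, which does not depend on $\eps$, are strictly dominated by the target $0$. Expected costs are continuous in the vector of targets, because ties have probability zero. An equilibrium in mixed strategies therefore exists, by Glicksberg's theorem for games with compact action sets and continuous payoffs \cite{G1952}.

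\section{Social optimization}\label{sec:social}

An optimal schedule has no idle time \cite{BS1990,GHR}. If such a schedule starts at $t$, its total and average costs are
\[
TC(t)=\sum_{k=0}^{n-1}c(t+k),\qquad \bar c(t)=TC(t)/n .
\]
Let $TC^*$ be the minimum of $TC$, which is attained in $[-(n-1),0]$. Errors move each of the ordered start times by at most $\eps\max_i|Z_i|$. So $TC^*$ is also the limit of the optimal expected cost as $\eps\to0$.

Put $\theta=\beta/(\beta+\gamma)$ and $M=n(n-1)/2$. In cost ratios we may assume that $\beta+\gamma=1$. Then, for $0\leq x\leq n-1$,
\begin{equation}\label{eq:TC}
TC(-x)=\theta M-n\theta x+Q(x),\qquad Q(x)=\sum_{k=0}^{n-1}(x-k)^+ .
\end{equation}
The function $Q$ interpolates $x(x+1)/2$ linearly between the integers, and so
\begin{equation}\label{eq:Q}
\tfrac12x(x+1)\leq Q(x)\leq\tfrac12x(x+1)+\tfrac18 .
\end{equation}

\begin{lemma}\label{lem:opt}
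If $\beta+\gamma=1$ then $TC^*\geq M\theta(1-\theta)$.
\end{lemma}
\begin{proof}
By \eqref{eq:TC} and minimization over $\theta$,
\[
TC(-x)-M\theta(1-\theta)=Q(x)-n\theta x+M\theta^2\geq Q(x)-\frac{nx^2}{2(n-1)} .
\]
By \eqref{eq:Q} this is nonnegative for $0\leq x\leq n-1$.
\end{proof}

\section{Equilibrium analysis}\label{sec:equilibrium}

Without errors, all arriving at $t$ is an equilibrium exactly when
\begin{equation}\label{eq:base}
\bar c(t)\leq c(t)\quad\text{and}\quad \bar c(t)\leq c(t+n-1) .
\end{equation}
These times form the interval $[\underline t,\overline t]\subset(-(n-1),0)$ of \cite{GHR}. The first inequality is tight at $\overline t$ and the second at $\underline t$.

\subsection{Three-customer game}

We begin with an informal calculation. Let $n=3$ and $\beta=\gamma$, so that $[\underline t,\overline t]=[-\frac54,-\frac34]$. Suppose that all customers target $t$ and that the errors are small. The main effect of a slight postponement is that a job just behind may overtake. Given that this happens, let $w_0$ be the probability that the third job has not yet arrived. The customer then falls from first to second place, and otherwise he falls from second to third. Indifference requires
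\[
w_0\Delta(t)+(1-w_0)\Delta(t+1)=0 .
\]
Symmetric errors have $w_0=\frac12$, which gives $t=-1$. Exponential delays have $w_0=\frac23$, which gives $t=-\frac34$. Thus one equation replaces the two inequalities \eqref{eq:base}, and the equation depends on $f$.

\subsection{The selected arrival time}

For general $n$ define the positive weights
\[
w_m=\frac{\int_0^1h(u)b_m(u)\,du}{\int_0^1h(u)\,du},\qquad b_m(u)=\binom{n-2}{m}u^m(1-u)^{n-2-m},\qquad 0\leq m\leq n-2 .
\]
The \emph{selected time} $t_f$ is the solution of
\begin{equation}\label{eq:select}
\sum_{m=0}^{n-2}w_m\Delta(t+m)=0 .
\end{equation}
The left side is continuous, negative for $t\leq-(n-1)$, positive for $t\geq0$, and strictly increasing in between. So $t_f$ is unique and lies in $(-(n-1),0)$. As $\Delta$ has only one zero and $n\geq3$, we have $\Delta(t_f)<0<\Delta(t_f+n-2)$.

Let $W$ be the cdf with density $w_m$ on $(m,m+1)$. At $t=-x$ the left side of \eqref{eq:select} equals $\beta-(\beta+\gamma)W(x)$. This gives the critical fractile formula
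\begin{equation}\label{eq:fractile}
t_f=-W^{-1}\Big(\frac{\beta}{\beta+\gamma}\Big) .
\end{equation}
The weights are the distribution of a binomial variable with parameters $n-2$ and $F(Y)$, where $Y$ has density proportional to $f^2$. By the law of large numbers, as $n\to\infty$ the fraction of early jobs tends to $F(y_\theta)$, where $y_\theta$ is the $\theta$-quantile of $Y$. The socially optimal fraction tends to $\theta$.

\begin{example}
Let $n=5$, $\beta=5$ and $\gamma=1$. Then $[\underline t,\overline t]=[-\frac{43}{12},-\frac83]$, and \eqref{eq:fractile} gives the following times.
\begin{center}
\begin{tabular}{lccc}
errors & $h(u)\propto$ & $(w_0,\ldots,w_3)\propto$ & $t_f$\\ \hline
exponential & $1-u$ & $(4,3,2,1)$ & $-8/3$\\
Laplace & $\min\{u,1-u\}$ & $(3,5,5,3)$ & $-28/9$\\
logistic & $u(1-u)$ & $(2,3,3,2)$ & $-19/6$\\
uniform & $1$ & $(1,1,1,1)$ & $-10/3$\\
reflected exponential & $u$ & $(1,2,3,4)$ & $-43/12$
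\end{tabular}
\end{center}
\end{example}

Suppose that service runs without interruption from time $t$, and that each other job precedes a given job independently with probability $u$. The cost of that job is
\[
\varphi_t(u)=\sum_{k=0}^{n-1}\binom{n-1}{k}u^k(1-u)^{n-1-k}c(t+k) .
\]
We have $\int_0^1\varphi_t=\bar c(t)$ and $\varphi_t'(u)=(n-1)\sum_m b_m(u)\Delta(t+m)$. So \eqref{eq:select} reads $\int_0^1h\varphi_t'=0$. Whenever $\Delta(t)<0<\Delta(t+n-2)$, the function $\varphi_t$ is strictly convex on $[0,1]$ and has an interior minimizer, which we denote by $u^*$.

\begin{proposition}\label{prop:range}
As $f$ ranges over the log-concave densities, $t_f$ ranges over exactly $[\underline t,\overline t]$. Moreover, $t_f=\overline t$ if and only if $f$ is exponential, and $t_f=\underline t$ if and only if $f$ is reflected exponential.
\end{proposition}
\begin{proof}
Integration by parts gives
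\begin{equation}\label{eq:parts}
\bar c(t)-c(t)=\int_0^1(1-u)\varphi_t'(u)\,du,\qquad c(t+n-1)-\bar c(t)=\int_0^1u\,\varphi_t'(u)\,du .
\end{equation}
At $t=t_f$ we may subtract a multiple of $\int h\varphi_t'=0$, which yields
\begin{equation}\label{eq:hazard}
\bar c(t_f)-c(t_f)=\int_0^1\Big(\frac{1-u}{h(u)}-\frac{1-u^*}{h(u^*)}\Big)h(u)\varphi_{t_f}'(u)\,du .
\end{equation}
As $h$ is positive and concave, $(1-u)/h(u)$ is nonincreasing. So \eqref{eq:hazard} is at most zero, with equality exactly when $h\propto1-u$. The second inequality in \eqref{eq:base} follows in the same way, because $u/h(u)$ is nondecreasing.

Conversely, let $t\in[\underline t,\overline t]$. The first integral in \eqref{eq:parts} is nonpositive and the second is nonnegative. Hence $\int h\varphi_t'=0$ for $h(u)=\lambda(1-u)+(1-\lambda)u$ and some $\lambda\in[0,1]$. This $h$ belongs to a log-concave density, proportional to $e^{(1-2\lambda)y}$ on a suitable interval.
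\end{proof}

\subsection{General equilibrium properties}

We now consider arbitrary equilibria, which may be mixed and asymmetric. Let $\eps_r\to0$, and for each $r$ let $(X_1^r,\ldots,X_n^r)$ be an equilibrium with error scale $\eps_r$. The first lemma locates the targets on the scale of a service time, and the second on the scale of the errors. Lemmas \ref{lem:macro}--\ref{lem:local} are proved in the Appendix.

\begin{lemma}\label{lem:macro}
Along a subsequence the targets converge in distribution, and there is a time $a$ with $\Delta(a)<0<\Delta(a+n-2)$ such that all the limits are at least $a$, and at least $n-1$ of them equal $a$ almost surely.
\end{lemma}

\begin{lemma}\label{lem:micro}
Along a further subsequence there are times $\tau_r\to t_f$ such that $(X_i^r-\tau_r)/\eps_r\to0$ in probability for every $i$.
\end{lemma}

These lemmas leave room for small differences between targets, and for distant targets that are used rarely. To exclude both we need the cost of a deviation. If the others target $t_f$ and a customer targets $t_f+\eps x$, then as $\eps\to0$ his cost tends to
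\[
H(x)=\E\,\varphi_{t_f}(F(x+Z)) .
\]
Its limits are $H(-\infty)=c(t_f)$ and $H(\infty)=c(t_f+n-1)$.

\begin{lemma}\label{lem:H}
We have $xH'(x)\geq0$ for all $x$. Unless $f$ is reflected exponential, $\liminf_{x\downarrow0}H'(x)/x>0$. Unless $f$ is exponential, $\liminf_{x\uparrow0}H'(x)/x>0$.
\end{lemma}

For $\bx=(x_2,\ldots,x_n)$, let $\Phi_\eps(t;\bx)$ be the value of $\eps U_1'(t)$ when each customer $j\geq2$ targets $t+\eps x_j$. Put $\Psi_\eps(t)=\Phi_\eps(t;\mathbf 0)$ and $|\bx|=\sum_j|x_j|$.

\begin{lemma}\label{lem:local}\mbox{}
\begin{enumerate}[label=(\alph*)]
\item $\Psi_\eps$ is nondecreasing. For small $\eps$ it is strictly increasing on a fixed neighborhood of $t_f$.
\item As $(\eps,t,\bx)\to(0,t_f,\mathbf 0)$,
\[
\Phi_\eps(t;\bx)=\Psi_\eps(t)+\frac1{n-1}\sum_{j=2}^nH'(-x_j)+o(|\bx|) .
\]
\end{enumerate}
\end{lemma}

\subsection{The unique equilibrium}

The following is our main result.

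\begin{theorem}\label{thm:main}
Let $n\geq3$ and $\beta,\gamma>0$, and let $f$ be log-concave.
\begin{enumerate}[label=(\alph*)]
\item Along any sequence of Nash equilibria with $\eps\to0$, every target converges in probability to $t_f$.
\item If $f$ is not reflected exponential, there is $\eps_0=\eps_0(n,\beta,\gamma,f)>0$ such that for $0<\eps<\eps_0$ the game has exactly one Nash equilibrium. In it all customers choose the same deterministic target.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows by applying Lemma \ref{lem:micro} to every subsequence.

For (b), we show that every sequence of equilibria with $\eps_r\to0$ contains a pure symmetric one. This suffices, for it implies that all equilibria are pure and symmetric when $\eps$ is small. Their common targets are zeros of $\Psi_\eps$, and lie near $t_f$ by (a). By Lemma \ref{lem:local}a there is at most one such zero, and we saw in Section \ref{sec:model} that an equilibrium exists. We work along the subsequence of Lemma \ref{lem:micro}.

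\emph{Location of the supports.} Let $t_r$ be in the support of $X_i^r$, and suppose that $(t_r-\tau_r)/\eps_r\to x\in[-\infty,\infty]$ along a subsequence. If $x$ is finite then $U_i^r(t_r)\to H(x)$. If $x=-\infty$ then, with probability tending to one, the job is first and starts before $t_f+o(1)<0$. If $x=\infty$ then, with probability tending to one, it is last and starts after $t_f+n-1-o(1)>0$. In all cases $\liminf U_i^r(t_r)\geq H(x)$. But $U_i^r(t_r)\leq U_i^r(\tau_r)\to H(0)$. By Lemma \ref{lem:H} we get $x\leq0$, and $x=0$ unless $f$ is exponential.

We now take $r$ large and omit it from the notation. Let $L$ and $R$ be the smallest and largest points in the union of the supports. Let $R$ belong to the support of customer $i$, and $L$ to that of customer $k$.

\emph{Case 1: $f$ is not exponential.} Then $L,R\to t_f$ and $R-L=o(\eps)$. The condition $U_i'(R)=0$ reads $\E\,\Phi_\eps(R;\bx)=0$, where $\bx$ has the nonpositive coordinates $(X_j-R)/\eps$, $j\neq i$. By Lemmas \ref{lem:H} and \ref{lem:local}b there is a constant $\kappa>0$ such that
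\begin{equation}\label{eq:top}
0\geq\Psi_\eps(R)+\frac{\kappa}{\eps}\sum_{j\neq i}\E(R-X_j) .
\end{equation}
In the same way $U_k'(L)=0$ gives
\[
0\leq\Psi_\eps(L)-\frac{\kappa}{\eps}\sum_{j\neq k}\E(X_j-L) .
\]
Since $\Psi_\eps(L)\leq\Psi_\eps(R)$, both sums vanish. As $n\geq3$, some customer $j$ appears in both. Hence $L=X_j=R$.

\emph{Case 2: $f$ is exponential.} Changing the location and scale of $Z$ only shifts the targets and rescales $\eps$, so assume from the outset that $f(y)=e^{-y}$ on $y>0$. Fix a small $\eta>0$ and put $z_0=\tau+\eta\eps$. Then $z_0<0$, and all supports lie in $(-\infty,z_0]$. For any customer $j$, the probability that no other job arrives before $z_0$ tends to $e^{-(n-1)\eta}$. On this event $V_j(z)=V_{jl}(z)=z$ for all $z\leq z_0$ and $l\neq j$. Also $\Delta(z)\leq\Delta(z_0)\to\Delta(t_f)<0$, and $\Delta$ is bounded. So if $\eta$ is small enough, \eqref{eq:gprime} shows that $g_j$ is strictly decreasing on $(-\infty,z_0]$.

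For exponential errors $\eps U_j'=U_j-g_j$. Every point $t$ in the support of $X_j$ therefore solves $g_j(t)=\min U_j$, and so $X_j$ is deterministic. Lemma \ref{lem:micro} now gives $L,R\to t_f$ and $R-L=o(\eps)$. Suppose that $L<R$. Inequality \eqref{eq:top} remains valid, and gives $\Psi_\eps(R)\leq-\kappa(R-L)/\eps$. Since $H'\leq0$ on the negative axis, $U_k'(L)=0$ and Lemma \ref{lem:local}b give $\Psi_\eps(L)\geq-o((R-L)/\eps)$. This contradicts $\Psi_\eps(L)\leq\Psi_\eps(R)$.
\end{proof}

\subsection{Price of anarchy}

By Theorem \ref{thm:main}a, the ratio of the expected total cost of any equilibrium to the optimal cost tends to $TC(t_f)/TC^*$ as $\eps\to0$. We take this limit first, and then the worst case over the penalty rates:
\[
\rho_n(f)=\sup_{\beta,\gamma>0}\frac{TC(t_f)}{TC^*} .
\]
The proof of the next result is in the Appendix.

\begin{proposition}\label{prop:poa}
Let $n\geq3$ and let $f$ be log-concave.
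\begin{enumerate}[label=(\alph*)]
\item $\rho_n(f)\leq2$, with equality for exponential errors.
\item $\rho_n(f)\geq1+\frac2n$, with equality for uniform errors. If $n\geq4$, equality holds only for uniform errors.
\item If $f$ is symmetric then $\rho_n(f)\leq\frac32+\frac1{2^n-2}$, with equality for Laplace errors.
\end{enumerate}
\end{proposition}

By Proposition \ref{prop:range}, the constant $2$ is also the exact worst-case ratio over the interval $[\underline t,\overline t]$. Uniform errors select $t_f=-(n-1)\beta/(\beta+\gamma)$, at which the first and last places are equally costly. This is the explicit equilibrium exhibited in \cite{GHR}.

\section{Sensitivity analysis}\label{sec:sensitivity}

Neither the exception in Theorem \ref{thm:main}b nor log-concavity can simply be dropped. Linearity of the penalties can.

\subsection{Reflected exponential errors}

\begin{proposition}
If $n\geq3$ and $f$ is reflected exponential, there is no pure symmetric equilibrium for sufficiently small $\eps$.
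\end{proposition}
\begin{proof}
Take $f(y)=e^y$ on $y<0$, so that $\eps U_1'=g_1-U_1$. Suppose that all targeting $t$ is an equilibrium. Then $U_1(t)=g_1(t)$, and $t<0$ by Theorem \ref{thm:main}a. No other job arrives after $t$, and with positive probability all the others are completed before $t$. By \eqref{eq:gprime}, $g_1$ is strictly decreasing on $[t,0]$. Therefore
\[
U_1(0)=e^{t/\eps}U_1(t)+\frac1\eps\int_t^0g_1(z)e^{z/\eps}\,dz<U_1(t) ,
\]
and the target $0$ is a profitable deviation.
\end{proof}

\subsection{Heavy-tailed delays}\label{sec:heavy}

The next result applies to every Pareto density with a finite mean.

\begin{proposition}
Let $n\geq3$, and let $f$ be a bounded positive density on $(0,\infty)$ with a finite mean and a strictly decreasing failure rate $f/(1-F)$. Then there is no pure symmetric equilibrium for sufficiently small $\eps$.
\end{proposition}
\begin{proof}
Otherwise there are common equilibrium targets $t_r\to a$ with $\eps_r\to0$. The cost of deviating to $t_r+\eps_rx$ tends to $\E\,\varphi_a(F(x+Z))$, so this function of $x$ is minimal at $0$. Its derivative there is $\int h\varphi_a'$, and hence $a$ is the solution $t_f$ of \eqref{eq:select}. Letting $x\to-\infty$ gives $c(a)\geq\bar c(a)$. But now $(1-u)/h(u)$ is strictly increasing, so \eqref{eq:hazard} gives $\bar c(a)>c(a)$.
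\end{proof}

\subsection{Non-linear cost functions}

Let $c$ be any convex Lipschitz function with a unique minimum $c(0)=0$. Then $\Delta$ has all the properties listed in Section \ref{sec:model}. The proofs of Proposition \ref{prop:range}, Lemmas \ref{lem:macro}--\ref{lem:local} and Theorem \ref{thm:main} use nothing more about $c$. These results therefore hold for such costs, with $[\underline t,\overline t]$ defined by \eqref{eq:base} and $t_f$ by \eqref{eq:select}. Formula \eqref{eq:fractile} and the welfare bounds do use linearity.

\section{Conclusion}

With identical jobs and no waiting costs, clustering does not depend on exact ties. It survives small log-concave timing errors, but the freedom in the time of the cluster does not. That time is fixed by the shape of the errors, and among log-concave shapes the uniform gives the best worst-case welfare in the limit.

Our proof uses compactness and gives no value for $\eps_0$. We do not know which densities give a unique equilibrium at every error scale, or whether the equilibria under heavy-tailed delays have a unique limit. Waiting costs and heterogeneous due dates are also left open.

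\section*{Appendix - Proofs}

\begin{proof}[Proof of Lemma \ref{lem:macro}]
Let $S_i^r$ be the start time and $v_i^r$ the expected cost of customer $i$. The targets are uniformly bounded, and $|S_i^r-X_i^r|\leq n-1+|Z_i|$. So the costs are uniformly integrable, and along a subsequence $(X^r,S^r)\to(X,S)$ in distribution and $v_i^r\to v_i$. The $X_i$ are independent, and $S$ is an FCFS schedule for the arrival times $X$, with ties broken in some unknown way.

In this proof and the next, $V_i$ and $g_i$ refer to the arrival times $X$. Both are left-continuous. We pass to the limit in $\E[c(S_i^r)\chi(X_i^r)]=v_i^r\,\E\chi(X_i^r)$, for continuous $\chi$. We also pass to the limit in $v_i^r\leq U_i^r(z)$, for $z$ that is not an atom of any $X_j$, and then take one-sided limits in $z$. This gives
\begin{equation}\label{eq:limit}
\E[c(S_i)\mid X_i]=v_i\leq\min\{g_i(z),g_i(z+)\}\quad\text{for all }z .
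\end{equation}
We use two observations.
\begin{enumerate}[label=(\roman*)]
\item If $z$ is in the support of $X_i$ and no other $X_j$ has an atom at $z$, then $v_i=g_i(z)$. Indeed, on the event $|X_i-z|<\delta$ we have $V_i(z-\delta)\leq S_i\leq V_i(z+\delta)$. Both bounds are independent of $X_i$, and they tend to $V_i(z)$ as $\delta\to0$.
\item If $K$ is a sum of $n-1$ independent indicators whose means tend to zero, then $\P(K\geq2)\leq o(1)\P(K=1)$.
\end{enumerate}
Let $a$ be the smallest point in the union of the supports. Write $c_k=c(a+k)$ and $\Delta_k=\Delta(a+k)$.

\emph{Step 1: $\Delta_0<0$.} Suppose not, so that $a>-1$. If $a\geq0$ then $v_i\leq g_i(0)=0$ for all $i$, which is impossible since the start times are distinct. If $-1<a<0$, convexity gives $c_k\geq\frac{a+k}{a+1}c_1>kc_1$ for $k\geq2$. The job with $k$ predecessors starts no earlier than $a+k$, and so
\[
\sum_iv_i\geq\sum_{k=1}^{n-1}c_k>\frac{n(n-1)}2c_1\geq nc_0 .
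\]
This contradicts $v_i\leq g_i(a)=c_0$.

\emph{Step 2: at least two customers have an atom at $a$.} Otherwise (i) gives $v_i=c_0$ for some $i$ such that no other customer has an atom at $a$. Take $z$ slightly above $a$, and let $K$ count the other jobs that arrive before $z$. If $K=0$, arriving at $z$ costs $c(z)<c_0$. If $K=1$, service starts in $[a+1,z+1]$, and the cost is at most $c_0+\Delta_0/2$. By (ii), $g_i(z)<c_0$, which contradicts \eqref{eq:limit}.

\emph{Step 3: the first batch.} Let $N$ be the number of jobs that arrive at $a$. They start at $a,\ldots,a+N-1$, in some order. By \eqref{eq:limit} and independence,
\[
\E\sum_{k<N}c_k=\sum_i\P(X_i=a)v_i\leq\sum_i\P(X_i=a)g_i(a+)=\E[Nc_{N-1}] .
\]
In terms of increments this says
\begin{equation}\label{eq:A}
\sum_{m=0}^{n-2}A_m\Delta_m\geq0,\qquad A_m=(m+1)\P(N\geq m+2) .
\end{equation}
Since $A_0>0>\Delta_0$, it follows that $\Delta_{n-2}>0$. In particular $a+n-1>0$.

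List the right endpoints of the $n$ supports, with multiplicity, and let $b$ be the second largest. It remains to prove that $b=a$. Assume that $b>a$.

\emph{Step 4: at least two customers have $\P(X_i\geq b)>0$.} Otherwise there is a customer $i$ whose support has right endpoint at least $b$, while all the others arrive before $b$ almost surely, and one of their supports reaches $b$. Since $V_i(b)\geq a+n-1>0$, the function $g_i$ is nondecreasing on $[b,\infty)$. So $v_i\geq g_i(b)$ by (i).

Take $z$ slightly below $b$, and let $K$ count the other jobs that arrive in $[z,b)$. Then $V_i(z)\geq a+n-1-K$ and $V_i(b)\geq V_i(z)+K$. Hence $c(V_i(b))-c(V_i(z))$ is nonnegative if $K=0$, and at least $\Delta_{n-2}>0$ if $K=1$. As $\P(K\geq1)>0$, observation (ii) gives $g_i(z)<g_i(b)\leq v_i$. This contradicts \eqref{eq:limit}.

\emph{Step 5: the last batch.} Let $N'$ be the number of jobs that arrive strictly before $b$. Let $V\geq a+N'$ be the first time, from $b$ on, at which they have all been completed. The remaining jobs arrive at $b$, with at most one exception. They start at $V,\ldots,V+n-N'-1$, except that the last may start later. A later start only raises its cost, because $V+n-N'-1\geq a+n-1>0$. Therefore
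\[
\E\sum_{l<n-N'}c(V+l)\leq\sum_i\P(X_i\geq b)v_i\leq\sum_i\P(X_i\geq b)g_i(b)=\E[(n-N')c(V)] .
\]
By convexity $c(V+l)-c(V)\geq c_{N'+l}-c_{N'}$. Hence
\begin{equation}\label{eq:B}
\sum_{m=0}^{n-2}B_m\Delta_m\leq0,\qquad B_m=(n-1-m)\P(N'\leq m) ,
\end{equation}
and $B_{n-2}>0$ by Step 4.

\emph{Step 6: \eqref{eq:A} and \eqref{eq:B} are incompatible.} We claim that
\begin{equation}\label{eq:AB}
A_lB_m\leq\frac{(n-l)(m+2)}{(n-m)(l+2)}A_mB_l,\qquad 0\leq m<l\leq n-2 .
\end{equation}
The variables $N$ and $N'$ are sums of independent indicators with means $p_i\leq p_i'$. To prove \eqref{eq:AB} we may assume, by continuity, that all the means are in $(0,1)$. Put $\pi_k=\P(N=k)/\binom nk$, and define $\pi_k'$ likewise.

The probability $\P(N=k)$ is proportional to the $k$-th elementary symmetric function of the odds $o_i=p_i/(1-p_i)$. Newton's inequalities thus say that $\pi_{k+1}/\pi_k$ is nonincreasing in $k$. This ratio is also nondecreasing in each $o_i$. Indeed, it is a constant multiple of $(e_{k+1}+o_ie_k)/(e_k+o_ie_{k-1})$, where the $e_k$ are the elementary symmetric functions of the other odds, and $e_k^2\geq e_{k-1}e_{k+1}$.

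Let $s=l-m$, $0\leq j\leq m$ and $m+2\leq k\leq n-s$. The two monotonicity properties give $\pi_{k+s}\pi_j'\leq\pi_k\pi_{j+s}'$. Since the binomial coefficients are log-concave,
\[
\P(N=k+s)\P(N'=j)\leq\frac{\binom n{l+2}\binom nm}{\binom n{m+2}\binom nl}\,\P(N=k)\P(N'=j+s) .
\]
Summing over $j$ and $k$ and multiplying by $(l+1)(n-1-m)$ proves \eqref{eq:AB}.

Let $A^+$ and $A^-$ be the sums of $A_m|\Delta_m|$ over the indices with $\Delta_m>0$ and with $\Delta_m<0$, respectively. Define $B^\pm$ likewise. By \eqref{eq:A} and \eqref{eq:B}, $A^+\geq A^->0$ and $B^-\geq B^+>0$. But the negative $\Delta_m$ precede the positive ones, and the factor in \eqref{eq:AB} is less than one. So $A^+B^-<A^-B^+$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:micro}]
We keep the previous notation, and write $\varphi=\varphi_a$ and $\bar c=\bar c(a)$. By Lemma \ref{lem:macro}, $\varphi$ is strictly convex with an interior minimizer $u^*$.

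\emph{Step 1: only ranks matter.} Define
\[
\widetilde U_i^r(t)=\E\, c\big(a+\#\{j\neq i:T_j^r<t+\eps_rZ\}\big) .
\]
We claim that $\liminf\widetilde U_i^r(t_r)\geq v_i$ for every sequence $t_r$. We may assume that $t_r\to t\in[-\infty,\infty]$.
\begin{itemize}
\item If $t<a$, the limit is $c_0\geq v_i$.
\item If $t=a$, the true start time differs from $a$ plus the number of predecessors by $o(1)$ in probability. So $\widetilde U_i^r(t_r)=U_i^r(t_r)+o(1)\geq v_i^r+o(1)$.
\item If $t>a$, then in the limit all other jobs with $X_j=a$ are predecessors. There are at least $n-2$ of them, and $c_{n-2}<c_{n-1}$. So the lower limit is at least $g_i(a+)\geq v_i$.
\end{itemize}
In the limit schedule $n-1$ jobs start at $a,\ldots,a+n-2$, and the last starts no earlier than $a+n-1>0$. Thus $\sum_iv_i\geq n\bar c$, and
\begin{equation}\label{eq:rank}
\inf_t\sum_i\widetilde U_i^r(t)\geq n\bar c-o(1) .
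\end{equation}

\emph{Step 2: averaging over the customers.} Suppose that $k$ of the $n$ jobs arrive before $z$. Then
\[
\sum_ic\big(a+\#\{j\neq i:T_j^r<z\}\big)=\psi(k):=kc_{k-1}+(n-k)c_k .
\]
For $0\leq k\leq n-1$, the increment $\psi(k+1)-\psi(k)=k\Delta_{k-1}+(n-1-k)\Delta_k$ lies between $(n-1)\Delta_{k-1}$ and $(n-1)\Delta_k$. So $\psi$ is convex. Hoeffding \cite{H1956} proved that, among sums of $n$ independent indicators with a given mean $nu$, the binomial maximizes the expectation of every convex function. For the binomial the expectation of $\psi$ is $n\varphi(u)$.

Choose $\tau_r$ with $\frac1n\sum_i\P(T_i^r<\tau_r)=u^*$. Let $\nu_r$ be the average of the $n$ distributions of $(X_i^r-\tau_r)/\eps_r$, and put
\[
G_r(y)=\int F(y-x)\,\nu_r(dx),\qquad J_r(x)=\E\,\varphi(G_r(x+Z)) .
\]
Then $G_r(0)=u^*$. Hoeffding's inequality gives $nJ_r(x)\geq\sum_i\widetilde U_i^r(\tau_r+\eps_rx)$, and so $\inf J_r\geq\bar c-o(1)$ by \eqref{eq:rank}. On the other hand, $\int J_r\,d\nu_r=\int\varphi(G_r)\,dG_r=\bar c$. Consequently $\int|J_r-\bar c|\,d\nu_r\to0$.

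\emph{Step 3: no mass escapes.} Along a subsequence $\nu_r$ converges to a probability measure on $[-\infty,\infty]$. Let $p$ and $q$ be its masses at $-\infty$ and $\infty$, and let $\nu$ be its restriction to $\mathbb R$. Then $G_r$ converges pointwise to $G(y)=p+\int F(y-x)\,\nu(dx)$. The $J_r$ are uniformly Lipschitz, so they converge locally uniformly to $J(x)=\E\,\varphi(G(x+Z))$. By Step 2, $J\geq\bar c$, with equality on the support of $\nu$. Hence
\[
\int_p^{1-q}(\varphi(u)-\bar c)\,du=\int(J-\bar c)\,d\nu=0 ,
\]
and the integral of $\varphi-\bar c$ over $[0,p)\cup(1-q,1]$ vanishes too. Letting $x\to\mp\infty$ in $J(x)\geq\bar c$ gives $\varphi(p)\geq\bar c$ and $\varphi(1-q)\geq\bar c$. Since $p\leq G(0)=u^*\leq1-q$, strict convexity gives $\varphi>\bar c$ on $[0,p)\cup(1-q,1]$. Therefore $p=q=0$.

\emph{Step 4: $\nu$ is a point mass.} Put $\omega=G'\varphi'(G)$. This function is nonpositive on $y<0$ and nonnegative on $y>0$. Every $x$ in the support of $\nu$ minimizes $J$, so
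\begin{equation}\label{eq:foc}
\int f(y-x)\omega(y)\,dy=0 .
\end{equation}
For such $x$ we have $G'>0$ on $x+I$, and hence $\omega\neq0$ almost everywhere on $x+I$. Then \eqref{eq:foc} forces $0\in x+I$, so $f(-x)>0$.

Suppose that $x<x'$ are both in the support. By log-concavity,
\[
D(y)=f(y-x')f(-x)-f(y-x)f(-x')
\]
is nonpositive on $y<0$ and nonnegative on $y>0$. By \eqref{eq:foc}, $\int D\omega=0$. So $D=0$ almost everywhere on $(x+I)\cup(x'+I)$, and hence on the line. Two distinct translates of $f$ are then proportional, and therefore equal. This is impossible for a probability density.

Thus $\nu$ is concentrated at one point $x$, and $G(y)=F(y-x)$. Equation \eqref{eq:foc} becomes $\int h\varphi_a'=0$, which means that $a=t_f$. After replacing $\tau_r$ by $\tau_r+\eps_rx$, we have $(X_i^r-\tau_r)/\eps_r\to0$ in probability for every $i$. Some $X_i^r$ tends to $a$, so $\tau_r\to t_f$.
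\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:H}]
Write $\varphi=\varphi_{t_f}$ and $y^*=F^{-1}(u^*)$. We have $H'(x)=\int f(y-x)f(y)\varphi'(F(y))\,dy$ and $H'(0)=\int h\varphi'=0$. Hence
\[
H'(x)=\int_I\Big(\frac{f(y-x)}{f(y)}-\frac{f(y^*-x)}{f(y^*)}\Big)f(y)^2\varphi'(F(y))\,dy .
\]
Let $x>0$; the case $x<0$ is symmetric. By log-concavity $f(y-x)/f(y)$ is nondecreasing on $I$, so the integrand is nonnegative. Let $s$ be the left derivative of $-\log f$, which is nondecreasing on $I$. Fatou's lemma gives
\[
\liminf_{x\downarrow0}\frac{H'(x)}x\geq\int_I(s(y)-s(y^*))f(y)^2\varphi'(F(y))\,dy ,
\]
and this is positive unless $s$ is constant. Suppose that $s$ is constant. If $I$ has a finite left endpoint $\alpha$, then for small $x$ the difference of ratios equals $-e^{sx}$ on $(\alpha,\alpha+x)$ and zero on the rest of $I$. So $H'(x)/x\to f(\alpha+)^2|\varphi'(0)|>0$. If $I$ is unbounded below, then $f$ is reflected exponential.
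\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
For $\by=(y_2,\ldots,y_n)$, compute $V_1$ and $V_{1j}$ from the arrival times $T_j=t+\eps y_j$, and set
\[
\Gamma_{\eps,t}(\by)=\eps\int c'(t+\eps y)\mathbf 1_{\{V_1(t+\eps y)=t+\eps y\}}f(y)\,dy+\sum_{j=2}^nf(y_j)\,\Delta(V_{1j}(t+\eps y_j)) .
\]
By \eqref{eq:gprime},
\begin{equation}\label{eq:Gamma}
\Phi_\eps(t;\bx)=\int\Gamma_{\eps,t}(\by)\prod_{j=2}^nf(y_j-x_j)\,d\by .
\end{equation}

(a) Increasing $t$ shifts all arrival and start times equally, and leaves the indicator unchanged. As $c'$ and $\Delta$ are nondecreasing, $\Gamma_{\eps,t}(\by)$ is nondecreasing in $t$, and so is $\Psi_\eps(t)$. For $t$ near $t_f$ and small $\eps$, choose $y_0\in I$ such that $t+\eps y_0$ is a non-integer in $(-(n-1),0)$. Consider the vectors $\by$ whose coordinates are all close to $y_0$, with exactly $\lfloor-t-\eps y_0\rfloor$ of them below $y_2$. They form a set of positive measure, on which $V_{12}(t+\eps y_2)\in(-1,0)$. On this set any increase of $t$ strictly increases $\Gamma_{\eps,t}$.

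(b) The functions $\Gamma_{\eps,t}$ are uniformly bounded. As $(\eps,t)\to(0,t_f)$ they converge, uniformly on bounded sets, to the symmetric function
\[
\Gamma(\by)=\sum_{j=2}^nf(y_j)\,\Delta\big(t_f+\#\{k\geq2:y_k<y_j\}\big) .
\]
Write $f(y-x)=f(y)+|x|\delta_x(y)$. Since $f$ has bounded variation, the functions $\delta_x$ with $0<|x|\leq1$ are bounded in $L^1$. Moreover, $\int_{|y|>K}|\delta_x|$ is at most the variation of $f$ outside $(-K+1,K-1)$, which tends to zero as $K\to\infty$.

Expand the product in \eqref{eq:Gamma}. The term with no factor $\delta$ is $\Psi_\eps(t)$. The terms with two or more such factors are $O(|\bx|^2)$. In the terms with one factor, the two bounds just stated allow us to replace $\Gamma_{\eps,t}$ by $\Gamma$, with an error $o(|\bx|)$. Thus
\[
\Phi_\eps(t;\bx)=\Psi_\eps(t)+\sum_{j=2}^n\ell(x_j)+o(|\bx|),\qquad
\ell(x)=\int\Gamma(\by)\big(f(y_2-x)-f(y_2)\big)\prod_{k=3}^nf(y_k)\,d\by .
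\]
To identify $\ell$, note that
\[
\int\Gamma(\by)\prod_{j=2}^nf(y_j-x)\,d\by=\int f(y)f(y-x)\varphi_{t_f}'(F(y-x))\,dy=H'(-x) .
\]
Expanding the left side in the same way, and using $H'(0)=0$, gives $H'(-x)=(n-1)\ell(x)+O(x^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:poa}]
Scale the costs so that $\beta+\gamma=1$, and scale $Z$ so that $\int h=1$. Put $x=-t_f$, so that $W(x)=\theta$.

\emph{Concavity of the weights.} Let $\xi_1<\cdots<\xi_{n-1}$ be the order statistics of $n-1$ independent uniform variables on $(0,1)$. Set $\xi_0=0$, $\xi_n=1$ and $h(0)=h(1)=0$, which keeps $h$ concave. Then $(n-1)w_m=\E\, h(\xi_{m+1})$. Given its neighbors, $\xi_k$ is uniform between them, so
\begin{equation}\label{eq:concave}
\E\, h(\xi_k)\geq\tfrac12\big(\E\, h(\xi_{k-1})+\E\, h(\xi_{k+1})\big),\qquad1\leq k\leq n-1 .
\end{equation}
Thus the sequence $0,w_0,\ldots,w_{n-2},0$ is concave.

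\emph{Lower bounds.} For small $\theta$ we have $x=\theta/w_0$, and \eqref{eq:TC} gives $TC^*=\theta M$. So $TC(t_f)/TC^*\to1+1/(Mw_0)$ as $\theta\to0$. The case $\theta\to1$ is symmetric. Hence
\begin{equation}\label{eq:lower}
\rho_n(f)\geq1+\frac1{M\min\{w_0,w_{n-2}\}} .
\end{equation}
By concavity the minimum is at most $1/(n-1)$, and so $\rho_n(f)\geq1+2/n$. Equality requires equal weights. If $n\geq4$, then \eqref{eq:concave} is an equality at $k=2$, which forces $h$ to be affine on $(0,1)$. Since $w_0=w_1$, it is then constant.

For exponential errors $h(u)=2(1-u)$ and $w_{n-2}=1/M$, so \eqref{eq:lower} gives $\rho_n(f)\geq2$. For Laplace errors $h(u)=4\min\{u,1-u\}$, and
\begin{equation}\label{eq:laplace}
w_0=4\int_0^1\min\{u,1-u\}(1-u)^{n-2}\,du=\frac{2(1-2^{1-n})}M=\frac1{\lambda_nM},\qquad\lambda_n:=\frac12+\frac1{2^n-2} .
\end{equation}
So in this case $\rho_n(f)\geq1+\lambda_n$.

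\emph{Upper bound in (a).} By Proposition \ref{prop:range}, \eqref{eq:base} and Lemma \ref{lem:opt},
\[
TC(t_f)\leq n\min\{(1-\theta)x,\ \theta(n-1-x)\}\leq2M\theta(1-\theta)\leq2\,TC^* .
\]

\emph{Upper bounds in (b) and (c).} Let $f$ be symmetric. Exchanging $\beta$ and $\gamma$ replaces $x$ by $n-1-x$ and preserves the cost ratio. So we may assume that $\theta\leq\frac12$ and $x\leq\frac{n-1}2$. The weights are symmetric and concave, so $W$ is convex on $[0,\frac{n-1}2]$. This gives $\theta\leq x/(n-1)$, that is, $M\theta\leq nx/2$. By \eqref{eq:TC}, the inequality $TC(-x)\leq(1+\lambda)M\theta(1-\theta)$ is equivalent to $Q(x)/\theta\leq\lambda M+nx-(1+\lambda)M\theta$. In view of Lemma \ref{lem:opt}, the ratio is therefore at most $1+\lambda$ whenever
\begin{equation}\label{eq:suff}
\frac{Q(x)}{W(x)}\leq\lambda M+\frac{(1-\lambda)nx}2 .
\end{equation}

For uniform errors take $\lambda=2/n$. Then \eqref{eq:suff} reads $(n-1)Q(x)/x\leq n-1+(n-2)x/2$. If $x\leq1$ this holds because $Q(x)=x$. If $1\leq x\leq\frac{n-1}2$ it follows from $Q(x)/x\leq\frac x2+\frac58$, which is a consequence of \eqref{eq:Q}. This completes (b).

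For general symmetric $f$ take $\lambda=\lambda_n\in(\frac12,1)$. Suppose first that $x\leq1$. The left side of \eqref{eq:suff} is then $1/w_0$, where
\[
w_0=\int_0^{1/2}h(u)\big(u^{n-2}+(1-u)^{n-2}\big)\,du .
\]
The second factor is nonincreasing on $(0,\frac12)$. The function $h(u)-4u$ has integral zero over this interval. Since $h(u)/u$ is nonincreasing, it changes sign at most once, from positive to negative. So $w_0$ is at least its Laplace value \eqref{eq:laplace}, and $1/w_0\leq\lambda_nM$.

Finally, let $1\leq x\leq\frac{n-1}2$. On $(m,m+1)$ we have $Q'/W'=(m+1)/w_m$, which is nondecreasing in $m$ by concavity. As $Q(0)=W(0)=0$, the ratio $Q/W$ is nondecreasing too. Using $W(\frac{n-1}2)=\frac12$ and \eqref{eq:Q},
\[
\frac{Q(x)}{W(x)}\leq2Q\Big(\frac{n-1}2\Big)\leq\frac{n^2}4=\frac12M+\frac12\cdot\frac n2\leq\lambda_nM+(1-\lambda_n)\frac n2 .
\]
Since $x\geq1$, this implies \eqref{eq:suff} and completes (c).
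\end{proof}

\end{document}
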